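# Conditional superexponential lower bounds for repairing and querying numerical databases under aggregate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time needed to repair and query a numerical database with $n$ tuples, under a fixed set of aggregate constraints, is investigated. Numbers are written in binary, and factors polynomial in the input length are ignored. Repair existence, minimal-repair checking and consistent answering of ground atomic queries are shown to be solvable in time $2^{O(n\log n)}$. Unless FPT = W[1], the order of this exponent is optimal. This holds for two fixed constraints on integer data, one of which groups by an updatable attribute and multiplies an updatable attribute by a non-updatable one. Without such products, over the integers or the reals, time $2^{o(n\sqrt{\log n})}$ would solve Subset Sum on $N$ numbers of $N$ bits in time $2^{o(N)}$, and time $2^{o(n\log n)}$ would solve 3-SAT in subexponential time. By contrast, steady constraints are handled in time $2^{O(n)}$ over the reals and in randomized time $(\log n)^{O(n)}$ over the integers.

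## 1 Introduction

Flesca, Furfaro and Parisi [7] proposed to restore the consistency of numerical data by updating *measure* values until a set of linear inequalities on sum queries holds. They proved that repair existence is NP-complete and that minimal-repair checking is coNP-complete. They also proved that consistent query answering is $\Pi_2^p$-complete under the *set*-minimal semantics and $\Delta_2^p[\log n]$-complete under the *card*-minimal one. The design of efficient algorithms was left as future work.

A distinctive feature of their language is that a measure attribute may occur in the WHERE clause of a sum. An update can therefore change which tuples are added up.

**Example 1.** Table 1 was scanned from an expense sheet. The items charged to account 3 are known to total 65, and those charged to account 8 to total 70.

| *Id* | *Section* | *Code* | *Value* |
|---|---|---|---|
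| $i_1$ | Expenses | 3 | 40 |
| $i_2$ | Expenses | 8 | 25 |
| $i_3$ | Expenses | 8 | 70 |

**Table 1.** An expense sheet

If only *Value* can be updated, the repairs are the solutions of two linear equations, and at least two updates are needed. However, the scanner may also have read a 3 as an 8. If *Code* is a measure attribute too, it suffices to move $i_2$ to account 3. Which equations the values must satisfy now depends on the repair.

The membership proofs in [7] handle this by fixing the outcome of the selection conditions and then solving a linear system (Lemma 1 of that paper). On $n$ tuples there can be $n^{\Theta(n)}$ outcomes. The hardness proofs, on the other hand, spend a constant number of tuples on each gate and wire of a circuit, so they cannot support a lower bound beyond $2^{\Omega(n)}$. We ask whether the enumeration of outcomes can be avoided, and give conditional negative answers.

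### 1.1 Related Work

Consistent query answers were defined in [2], and numerical updates were also studied in [3]. In [8], the authors of [7] studied *steady* constraints, where measure values cannot influence selections or joins. They computed *card*-minimal repairs for this class by mixed integer programming. Over the integers, steadiness does not lower the complexity classes listed above, so those classes do not tell whether the restriction is necessary. We know of no earlier superexponential lower bound for aggregate constraints.

Lower bounds of the form $2^{\Omega(k\log k)}$ under the Exponential Time Hypothesis (ETH) [10] were developed in [12]. The closest numerical result is Socała's bound for finding perfect matchings of equal weight in two graphs on $k$ vertices [16]. Molter [13] recently obtained bounds of this form from FPT ≠ W[1], for Permutation Hitting among other problems. The underlying link between CNF satisfiability and W[1] is classical [1,4].

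We take from this line of work the idea of grouping Boolean variables into blocks of logarithmic size. Its instances cannot simply be stored in a database, because a $k\times k$ table already fills $k^2$ tuples. Our task is to verify $n\log n$ guessed bits with $O(n)$ tuples in total.

The other ingredients are also classical: products of primes as codes for sets, Kronecker substitution, the collection of terms having a common multiplier [17], and the packing of values into Chinese-remainder slots, as in homomorphic encryption [9].

A preprint claiming to refute ETH is reported in [5]. We have not examined that claim. All our reductions are unconditional, and only part 3 of Corollary 1 assumes ETH.

### 1.2 Main Contribution

A remark in [7] admits products of a measure attribute and a non-measure attribute, treating them as products by constants. Since the factor varies from tuple to tuple, we keep the two cases apart. Constraints are *weighted* if they may use such products, and *plain* if they do not.

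We obtain the following bounds for repair existence, minimal-repair checking and consistent query answering, under both semantics. Each upper bound holds for every fixed set of constraints in the class. Each lower bound holds for one fixed pair of constraints, an inequality and an equality.

| Constraints | Measure domain | Upper bound | Excluded time | Assumption |
|---|---|---|---|---|
| weighted | $\mathbb Z$ | $2^{O(n\log n)}$ | $2^{o(n\log n)}$ | FPT ≠ W[1] |
| plain | $\mathbb Z$ or $\mathbb R$ | $2^{O(n\log n)}$ | $2^{o(n\sqrt{\log n})}$ | no $2^{o(N)}$ algorithm for Subset Sum on $N$ numbers of $N$ bits |
| plain | $\mathbb Z$ or $\mathbb R$ | $2^{O(n\log n)}$ | $2^{o(n\log n)}$ | ETH |
| steady | $\mathbb R$ | $2^{O(n)}$ | | |
| steady | $\mathbb Z$ | $(\log n)^{O(n)}$, randomized | | |

The first row is the main result. It follows from a polynomial-time reduction that turns a CNF formula with $N$ variables, and any number of clauses of any width, into a database with only $O(N/\log N)$ tuples. All our reductions produce long numbers, of bit length polynomial in the size of the source instance.

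## 2 Preliminaries

We write $[r]=\{0,\dots,r-1\}$, and logarithms are binary. The database scheme and the constraints are fixed. Input numbers are rationals written in binary, $n$ is the number of tuples, and $O^*$ hides factors polynomial in the input length. Source instances of reductions are assumed to be sufficiently large.

### 2.1 Aggregate constraints

We recall the framework of [7]. Some numerical attributes, with domain $\mathbb Z$ or $\mathbb R$, are designated as *measure attributes*. An *aggregation function* has the form

$$\chi(x_1,\dots,x_k)=\texttt{SELECT sum}(e)\ \texttt{FROM}\ R\ \texttt{WHERE}\ C\wedge A_1=x_1\wedge\dots\wedge A_k=x_k ,$$

where $C$ is a Boolean combination of comparisons among attributes and constants. An empty sum is 0. In the plain case, $e$ is an affine combination of attributes with constant coefficients. In the weighted case, it may also contain products of two attributes, at most one of which is a measure attribute.

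An *aggregate constraint* has the form

$$\forall \bar x\ \Big(\phi(\bar x)\Rightarrow \sum_i c_i\,\chi_i(X_i)\le K\Big),$$

where $\phi$ is a conjunction of relational atoms containing the variables $\bar x$, and each $X_i$ is a list of these variables and of constants. An equality abbreviates two inequalities.

A constraint is *steady* [8] if no measure attribute occurs in a WHERE clause, and every measure position of $\phi$ holds a variable that occurs nowhere else in the constraint.

### 2.2 Repairs and queries

A *cell* is a pair consisting of a tuple and one of its measure attributes. Tuples keep their identity under updates, as they do when the non-measure attributes contain a key.

A *repair* $\rho$ of an inconsistent database $D$ gives new values to a set $\lambda(\rho)$ of cells, so that the resulting database $\rho(D)$ satisfies the constraints. It is *set-minimal* if no repair changes a proper subset of $\lambda(\rho)$, and *card-minimal* if no repair changes fewer cells. A *query* is a ground atom $q$. Its *consistent answer*, under either semantics, is true iff $q\in\rho(D)$ for all minimal repairs $\rho$.

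By *the five problems* we mean repair existence, minimal-repair checking under each semantics, and consistent query answering under each semantics. A *reduction to the five problems* is a polynomial-time many-one reduction to each of them, with the two checking problems complemented.

### 2.3 Results used

We rely on the following facts.

- Feasibility of an integer linear program in $d$ variables can be decided in time $O^*(d^{O(d)})$ [11], and in randomized time $O^*((\log 2d)^{O(d)})$ [15].
- Clique is W[1]-complete [6]. Thus FPT = W[1] if one algorithm decides whether a graph on $\nu$ vertices has a $k$-clique in time $f(k)\,\nu^{O(1)}$, for some function $f$. If $f$ is required to be computable, the $o(\cdot)$ in the corresponding lower bound is to be read effectively, as usual.
- ETH implies that 3-SAT with $N$ clauses cannot be decided in time $2^{o(N)}$ [10].

## 3 The cost of repairing and querying

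### 3.1 Upper bounds

We first make explicit the algorithm suggested by Lemma 1 of [7].

**Theorem 1 (Upper bounds).** *For every fixed set of weighted constraints, the five problems can be solved in time $O^*(2^{O(n\log n)})$. For steady constraints, they can be solved in time $O^*(2^{O(n)})$ if all measure attributes are real, and in randomized time $O^*((\log n)^{O(n)})$ if all are integer.*

*Proof.* There are $O(n)$ cells. It suffices to list the pairs $(\lambda(\rho),\ \text{truth value of } q\in\rho(D))$ that are realized by repairs. This list has $2^{O(n)}$ members, and it answers the five problems in further time $O^*(2^{O(n)})$.

Let $\Gamma$ be the set of the $O(n)$ numbers occurring in $D$, in $q$ and in the constraints. A *pattern* is a total preorder on the cells and the elements of $\Gamma$ that extends the order of $\Gamma$. There are $2^{O(n\log n)}$ patterns, and each assignment of values to the cells induces one.

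The pattern determines which cells are changed and whether $q$ holds. It also determines which combinations of tuples satisfy each body $\phi$, and which tuples each sum selects. Hence the consistent assignments with a given pattern are the solutions of $n^{O(1)}$ linear inequalities, some of them strict, in $O(n)$ integer or real variables.

To test such a system, introduce a real variable $\varepsilon\le 1$, replace each strict inequality $a<b$ by $a+\varepsilon\le b$, and look for a solution with $\varepsilon>0$. If there is one, fix its integer variables and maximize $\varepsilon$. The maximum is attained on a minimal face. It is therefore attained at a point where, for some nonsingular square submatrix with rows $I$ and real variables $J$, the rows in $I$ are tight and the real variables outside $J$ are zero.

There are $n^{O(n)}$ choices of $(I,J)$, and each expresses the real variables as affine functions of the integer ones. Substitute these functions into all the inequalities, including $\varepsilon>0$, and clear denominators. This gives a pure integer program in $O(n)$ variables, which we solve by [11].

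For steady constraints, the linear system does not depend on the pattern. We need only enumerate the position of each cell relative to its old value and to the constants of $q$. This gives $2^{O(n)}$ systems. Over the reals we solve them by linear programming. Over the integers we use [15], with $O(n)$ repetitions to control the error. ∎

### 3.2 Two bookkeeping constraints

All the lower bounds use the scheme

$$\mathit{Item}(\underline{\mathit{Id}},\mathit{Section},\mathit{Rate},\mathit{Code},\mathit{Value}),\qquad \mathit{Rule}(\underline{\mathit{Id}},\mathit{Out},\mathit{In}_1,\mathit{In}_2,\mathit{Section},\mathit{Key},\mathit{Const}).$$

The measure attributes are *Code* and *Value*, with a common domain $\Delta\in\{\mathbb Z,\mathbb R\}$. The aggregation functions are:

```
χ1(x)   = SELECT sum(Value)        FROM Item WHERE Id = x
χ2(x)   = SELECT sum(Rate × Value) FROM Item WHERE Id = x
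χ3(s,v) = SELECT sum(Value)        FROM Item WHERE Section = s AND Code = v
χ4(i)   = SELECT sum(Const)        FROM Rule WHERE Id = i
```

The weighted set $\mathcal{AC}_w$ consists of two constraints:

1. $\mathit{Item}(x,\_,\_,\_,\_)\Rightarrow -\chi_1(x)\le 0$;
2. $\mathit{Rule}(i,x,y,z,s,v,\_)\Rightarrow \chi_1(x)-\chi_1(y)-\chi_2(z)-\chi_3(s,v)-\chi_4(i)=0$.

The plain set $\mathcal{AC}_p$ is obtained by writing $\chi_1(z)$ for $\chi_2(z)$. In both sets, the only departure from steadiness is the test `Code = v`.

We describe databases through an intermediate notation.

**Definition 1 (Ledger).** A *ledger* with range $r$ consists of variables and linear equations. One variable $F$ is the *flag*. Some of the other variables are *entries*. Each entry belongs to a fixed section and has a *code*, which is a further unknown. For $v\in[r]$, the *subtotal* $S_{s,v}$ is the sum of the entries of section $s$ whose code is $v$.

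Each side of an equation is a nonnegative integer constant plus a combination of variables and subtotals with nonnegative integer coefficients. A *solution* over $\Delta$ satisfies the equations with all variables nonnegative and in $\Delta$, all entries at least 1, and all codes in $[r]$.

The *size* of a ledger is the number of variables, plus the number of terms in its equations, plus $r$ times the number of sections. Its *plain size* also counts the bits of all coefficients, but not the bits of the additive constants. A bound $x\le\kappa$ abbreviates $x+x'=\kappa$ with $x'$ fresh.

**Lemma 1.** *Fix $\Delta$ and one of $\mathcal{AC}_w,\mathcal{AC}_p$. Given a ledger and an integer solution of it with $F>0$, one can construct in polynomial time inconsistent databases $D,D'$, a repair $\rho$ of $D$, and a query $q$ such that the following are equivalent, under either semantics:*

1. *the ledger has a solution over $\Delta$ with $F=0$;*
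2. *$D'$ has a repair;*
3. *$\rho$ is not minimal;*
4. *the consistent answer of $q$ on $D$ is true.*

*The number of tuples is linear in the size of the ledger for $\mathcal{AC}_w$, and linear in its plain size for $\mathcal{AC}_p$.*

*Proof.* For each entry $e$, add the equation $e=1+e'$ with $e'$ fresh. For each section $s$, add

$$\sum_{v\in[r]}S_{s,v}=\sum_{e\text{ in }s}e .$$

Since the entries are positive, this equation holds exactly when every code of the section lies in $[r]$. We may thus let codes range over $\Delta$, and require of the variables only that they be nonnegative.

Next, evaluate both sides of each equation term by term, storing the partial results in fresh variables. This leaves elementary equations of the forms

$$x=\kappa,\qquad x=y,\qquad x=y+z,\qquad x=S_{s,v},\qquad x=\kappa z .$$

For $\mathcal{AC}_p$, eliminate the last form by doubling and adding, with a number of equations linear in the bit length of $\kappa$. For $\mathcal{AC}_w$, let $z$ in the last form be a fresh copy of the original operand, used as an operand nowhere else. All partial results are nonnegative. So every solution of the ledger extends to the fresh variables, and every nonnegative solution of the new system restricts to a solution of the ledger.

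The database $D$ has one *Item* tuple for each variable:

- *Value* is $-1$, except that it is 0 for $F$;
- *Code* is $-1$;
- *Section* is the section of the variable if it is an entry, and a dummy name otherwise;
- *Rate* is $\kappa$ for the copy $z$ in an equation $x=\kappa z$, and 1 otherwise.

Each elementary equation becomes one *Rule* tuple, with $x,y,z,s,v,\kappa$ in the attributes $\mathit{Out},\mathit{In}_1,\mathit{In}_2,\mathit{Section},\mathit{Key},\mathit{Const}$, respectively. The exception is $x=\kappa z$, whose factor is already stored as a rate. Unused numerical fields are 0. Unused operands and sections hold a name that does not occur in *Item*, so their sums are 0.

The consistent assignments to the cells of $D$ are now exactly the solutions of the system, with arbitrary values in the *Code* cells of non-entries. Let $D'$ be $D$ together with a rule for $F=0$. Both databases violate the first constraint, and conditions 1 and 2 are equivalent.

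Let $f$ be the *Value* cell of $F$. Let $W$ consist of all the other *Value* cells and the *Code* cells of the entries. Every repair of $D$ changes all the cells of $W$, since they hold $-1$. A solution yields a repair changing exactly $W$ if $F=0$, and exactly $W\cup\{f\}$ otherwise. Let $\rho$ be the repair obtained from the given solution, and let $q$ be the tuple of $F$ in $D$.

If condition 1 holds, then under either semantics the minimal repairs are those changing exactly $W$. So $\rho$ is not minimal, and all minimal repairs preserve $q$. If condition 1 fails, every repair changes all of $W\cup\{f\}$. Then $\rho$ is minimal under both semantics, and $q\notin\rho(D)$. ∎

### 3.3 Weighted constraints

We represent a set of satisfied clauses by a product of primes. Each block of variables multiplies a running product by one of $r$ constants, chosen by its code. A separate $r$-way choice for every block would need too many tuples. Instead, all blocks share the same $r$ subtotals, and one digit extracted from each subtotal verifies all the multiplications together.

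**Theorem 2 (CNF satisfiability).** *Satisfiability of CNF formulas with $N$ variables reduces to the five problems for $\mathcal{AC}_w$ over $\mathbb Z$, on databases with $O(N/\log N)$ tuples. The hidden constant does not depend on the number or the width of the clauses.*

*Proof.* Let $\ell=\lceil\frac12\log N\rceil$, $r=2^\ell\le2\sqrt N$ and $p=\lceil N/\ell\rceil$. Split the variables into blocks $0,\dots,p-1$, each with at most $\ell$ variables. The bits of a number $v\in[r]$ specify an assignment to a block.

Associate the $j$-th clause with the $j$-th prime, and let $P$ be the product of these primes. Let $c(i,v)$ be the product of the primes of the clauses containing a literal that is made true by assigning $v$ to block $i$. Then $1\le c(i,v)\le P$, and

$$(v_0,\dots,v_{p-1})\text{ satisfies the formula}\iff P\ \text{ divides }\prod_{i\in[p]}c(i,v_i). \tag{1}$$

Put $H=P^{p+1}+1$ and $K=H^p$. The ledger has range $r$ and a single section, with entries $e_0,\dots,e_{p-1}$. We write $v_i$ for the code of $e_i$, and $S_v$ for the subtotals. The equations are:

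$$z_0=1,\qquad z_i\le P^p\qquad(0\le i\le p), \tag{2}$$

$$e_i=\Big(H^i\sum_{w\in[r]}c(i,w)K^w\Big)\,z_i\qquad(i\in[p]), \tag{3}$$

$$S_v=a_v+K^v d_v+K^{v+1}b_v,\qquad a_v\le K^v-1,\qquad d_v\le K-1\qquad(v\in[r]), \tag{4}$$

$$\sum_{v\in[r]}d_v=\sum_{i\in[p]}H^i z_{i+1}, \tag{5}$$

$$z_p+F=P\,y. \tag{6}$$

The size is $O(p+r)=O(N/\log N)$. If there are $m$ clauses, then $P$ has $O(m\log 2m)$ bits. Hence all the constants have polynomial length and can be computed in polynomial time.

Consider an integer solution. By (3),

$$S_v=\sum_{w\in[r]}K^w\Big(\sum_{i:\,v_i=v}H^i\,c(i,w)\,z_i\Big).$$

By (2), each $c(i,w)z_i$ is at most $H-1$, so each inner sum is at most $H^p-1=K-1$. The inner sums are therefore the digits of $S_v$ in base $K$. Over the nonnegative integers, (4) says that $d_v$ is the digit in position $v$. Thus

$$d_v=\sum_{i:\,v_i=v}H^i c(i,v)z_i,\qquad\text{and so}\qquad \sum_{v\in[r]} d_v=\sum_{i\in[p]}H^i c(i,v_i)z_i .$$

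Equation (5) now equates two expansions in base $H$ whose digits all lie in $[H]$. It follows that

$$z_{i+1}=c(i,v_i)\,z_i\qquad(i\in[p]). \tag{7}$$

Hence $z_p=\prod_i c(i,v_i)$. If $F=0$, then (6) and (1) show that the codes satisfy the formula.

Conversely, take any codes, and define the $z_i$ by $z_0=1$ and (7). Then $1\le z_i\le P^i$, so (2) holds. Define the positive entries by (3), and obtain $a_v,d_v,b_v$ by division with remainder. The computation above shows that (5) holds. If the codes satisfy the formula, then (6) can be met with $F=0$.

Finally, taking all codes 0 and $y=z_p+1$ gives a solution with $F>0$. Lemma 1 completes the proof. ∎

### 3.4 Plain constraints

The proof above multiplies and divides by long constants at unit cost. With plain constraints, Lemma 1 charges for every bit of a multiplier. Over the reals, moreover, equation (4) no longer extracts a digit. The next two reductions avoid both operations, and still use fewer than one tuple per Boolean choice.

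**Theorem 3 (Subset Sum).** *Subset Sum with $N$ nonnegative integers and a target, all below $2^N$, reduces to the five problems for $\mathcal{AC}_p$, over $\mathbb Z$ and over $\mathbb R$, on databases with $O(N/\sqrt{\log N})$ tuples.*

**Theorem 4 (3-SAT).** *3-SAT with $N$ clauses reduces to the five problems for $\mathcal{AC}_p$, over $\mathbb Z$ and over $\mathbb R$, on databases with $O(N/\log N)$ tuples.*

Both proofs are given in the appendix.

### 3.5 Lower bounds

**Corollary 1.** *For each of the five problems, the following hold.*

1. *Unless FPT = W[1], it cannot be solved in time $O^*(2^{o(n\log n)})$ for $\mathcal{AC}_w$ over $\mathbb Z$.*
2. *Unless Subset Sum on $N$ numbers of $N$ bits can be solved in time $2^{o(N)}$, it cannot be solved in time $O^*(2^{o(n\sqrt{\log n})})$ for $\mathcal{AC}_p$, over either domain.*
3. *Unless ETH fails, it cannot be solved in time $O^*(2^{o(n\log n)})$ for $\mathcal{AC}_p$, over either domain.*

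*Proof.* We have $n\log n=O(N)$ in Theorems 2 and 4, and $n\sqrt{\log n}=O(N)$ in Theorem 3. Parts 2 and 3 follow.

In part 1, Theorem 2 would give an algorithm deciding any CNF formula $\psi$ with $N$ variables in time $2^{g(N)}|\psi|^{O(1)}$, where $g(N)=o(N)$. We recall why this implies FPT = W[1] (see [1,4]).

Given a graph on $\nu$ vertices and $k\ge2$, take $k$ blocks of $\lceil\log\nu\rceil$ variables, each meant to name a vertex. For every two blocks, and every pair of bit strings that does not name an edge, add a clause forbidding that pair. The formula has $N=k\lceil\log\nu\rceil$ variables and length $(k\nu)^{O(1)}$, and it is satisfiable iff the graph has a $k$-clique.

For each $k$, the inequality $g(N)\le N/k$ holds for all but finitely many $N$. Hence $2^{g(N)}\le f(k)+2\nu$ for some function $f$, and Clique is fixed-parameter tractable. ∎

For comparison with part 2, the best worst-case bound for Subset Sum that we know of is the randomized $O(2^{0.49N})$ announced in [14].

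**Remark.** For steady constraints over $\mathbb Z$, repair existence is an integer program in $O(n)$ variables. Suppose that repair existence for $\mathcal{AC}_w$ could be translated in polynomial time into integer programs with $o(n\log n/\log\log n)$ variables. Then [15] would solve it in randomized time $O^*(2^{o(n\log n)})$, and Clique would have a randomized fixed-parameter algorithm. Barring this, the encoding of [8] cannot be extended to all weighted constraints while keeping a linear number of variables. The single-exponential algorithm for integer programming announced in [18] would improve the last bound of Theorem 1 to $2^{O(n)}$.

## Conclusions and Future Work

For weighted aggregate constraints over the integers, enumerating the outcomes of the selection conditions is optimal up to a constant factor in the exponent, unless FPT = W[1]. A single equality test on a measure attribute is enough to cause this cost. Under the Subset Sum assumption, the same test also separates plain constraints from steady ones.

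Two questions remain open. For plain constraints, our matching lower bound needs ETH, and the Subset Sum assumption leaves a factor $\sqrt{\log n}$ in the exponent. Also, our reductions use long numbers, so they do not settle the case of databases whose values have $O(\log n)$ bits.

## Appendix: Proofs of theorems

Both proofs pass through the following problem.

**Definition 2 (Table system).** A *table system* has unknowns $v_1,\dots,v_g\in[r]$ and tables $Y_1,\dots,Y_T:[r]\to[2^\beta]$, where $\beta\ge1$ and $Y_\tau(0)=0$ for all $\tau$. Each unknown $v_i$ is assigned a table $\tau(i)$. The equations are

$$\sum_{i=1}^g A_{c,i}\,Y_{\tau(i)}(v_i)=t_c\qquad(c=0,1,\dots),$$

where the $A_{c,i}$ and $t_c$ are nonnegative integers and some $t_c$ is positive. The *cost* of the system is $g+Tr\beta$.

The cost counts neither the number of equations nor the lengths of the $A_{c,i}$ and $t_c$.

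**Lemma 2.** *Solvability of table systems reduces to the five problems for $\mathcal{AC}_p$, over either domain, with a number of tuples linear in the cost.*

*Proof.* Choose $Z$ larger than every $t_c$ and every $2^\beta\sum_iA_{c,i}$. Put $a_i=\sum_cA_{c,i}Z^c$ and $t=\sum_ct_cZ^c>0$. By uniqueness of expansions in base $Z$, the system is equivalent to the single equation

$$\sum_i a_iY_{\tau(i)}(v_i)=t .$$

Discard the unknowns with $a_i=0$. For each remaining $i$, create an entry $e_i$ in section $\tau(i)$, with code $v_i$ and with the equation $e_i=a_i$. Add the equation

$$\sum_{\tau}\sum_{v\in[r]}Y_\tau(v)\,S_{\tau,v}+F=t .$$

The double sum equals $\sum_ia_iY_{\tau(i)}(v_i)$. So, over either domain, the ledger has a solution with $F=0$ iff the table system is solvable. Taking all codes 0 gives an integer solution with $F=t>0$.

The long numbers $a_i$ and $t$ occur only as additive constants. Hence the plain size is $O(g+Tr\beta)$, and Lemma 1 applies. ∎

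**Theorem 3.** *Subset Sum with $N$ nonnegative integers and a target, all below $2^N$, reduces to the five problems for $\mathcal{AC}_p$, over $\mathbb Z$ and over $\mathbb R$, on databases with $O(N/\sqrt{\log N})$ tuples.*

*Proof.* Let the instance be $\sum_ua_ux_u=t$, with $x_u\in\{0,1\}$.

*(Small coefficients.)* Put $b=\lceil\log N\rceil$, $B=2^b$ and $h=\lceil N/b\rceil$. For $c\in[h]$, let $a_{u,c}$ and $t_c$ be the digits of $a_u$ and $t$ in base $B$. Introduce unknowns $\gamma_c,\gamma'_c\in[B]$ for $0\le c\le h$, with the equations $\gamma_0=0$, $\gamma_h=0$, $\gamma_c+\gamma'_c=B-1$, and

$$\sum_ua_{u,c}x_u+\gamma_c+B\gamma'_{c+1}=t_c+B(B-1)\qquad(c\in[h]).$$

The displayed equations say that $\sum_ua_{u,c}x_u+\gamma_c=t_c+B\gamma_{c+1}$. Multiplying by $B^c$ and summing gives $\sum_ua_ux_u=t$. Conversely, if $\sum_ua_ux_u=t$, the carries of this addition are below $N\le B$ and provide the $\gamma_c$.

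Write each $\gamma_c$ and $\gamma'_c$ in binary. We obtain an equivalent system of $O(N/\log N)$ equations in $O(N)$ Boolean unknowns. Its coefficients and right-hand sides are nonnegative and at most $N^{O(1)}$.

*(Packing.)* Let $\ell=\lceil\sqrt b\,\rceil$ and $r=2^{\lceil b/2\rceil}=\Theta(\sqrt N)$, so that $r\ge2^\ell$. Arrange the Boolean unknowns as $x_{i,j}$, with $j\in[\ell]$ and $O(N/\ell)$ values of $i$, padding if necessary. Regard $x_{i,j}$ as bit $j$ of an unknown $v_i\in[r]$.

Let $X$ be the least power of $r$ that exceeds, in every equation, both the right-hand side and the sum of the coefficients. Then $X=r^{O(1)}$. Give every $v_i$ the table

$$Y(v)=\sum_{j\in[\ell]}\mathrm{bit}_j(v)\,X^j .$$

Consider one equation $\sum_{i,j}\alpha_{i,j}x_{i,j}=\eta$, and put $A_i=\sum_j\alpha_{i,j}X^{\ell-1-j}$. Expand $\sum_iA_iY(v_i)$ as a polynomial in $X$. Each $\alpha_{i,j}$ contributes at most once to each coefficient, so all coefficients lie in $[X]$. The coefficient of $X^{\ell-1}$ is $\sum_{i,j}\alpha_{i,j}x_{i,j}$.

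Let $J=[2\ell-1]\setminus\{\ell-1\}$. The equation therefore holds iff there are $y_k\in[X]$, for $k\in J$, such that

$$\sum_iA_iY(v_i)+\sum_{k\in J}y_kX^k=\eta X^{\ell-1}+\sum_{k\in J}(X-1)X^k .$$

Indeed, moving the $y_k$ to the right makes both sides expansions in base $X$. Write each $y_k$ with $O(1)$ digits in base $r$, and treat each digit as a new unknown with the identity table.

Doing this for every equation gives an equivalent table system with positive right-hand sides. Its number of unknowns is

$$O\Big(\frac N\ell+\frac{\ell N}{\log N}\Big)=O\Big(\frac N{\sqrt{\log N}}\Big).$$

It has two tables, whose values have $O(\ell\log N)$ bits. They add only $O(\sqrt N\log^{3/2}N)$ to the cost. Lemma 2 completes the proof. ∎

**Theorem 4.** *3-SAT with $N$ clauses reduces to the five problems for $\mathcal{AC}_p$, over $\mathbb Z$ and over $\mathbb R$, on databases with $O(N/\log N)$ tuples.*

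*Proof.* *(A sparse system.)* Take a Boolean unknown $u$ for each occurrence of a variable, and equate the unknowns of consecutive occurrences of the same variable. For each clause, take two fresh Boolean unknowns $s,s'$. Require that the values of its literals, each of the form $u$ or $1-u$, together with $s+s'$, add up to 3.

This system is solvable iff the formula is satisfiable, and it has at most $4N$ equations. Every unknown occurs in one, two or three equations, and every equation has at most five unknowns. Under any Boolean assignment, the *residual* of an equation (left side minus right side) has absolute value at most 3.

*(Slots.)* Put $\ell=\lceil\frac12\log N\rceil$, $r=2^\ell$ and $h=\lceil4N/\ell^2\rceil$. Pad the system with equations $0=0$, and index its equations as $E(c,j,k)$, with $c\in[h]$ and $j,k\in[\ell]$. We call $j$ the *slot* of $E(c,j,k)$. For each $c$ and $j$, write the combination $\sum_k4^kE(c,j,k)$ as

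$$\sum_u\alpha(c,j,u)\,u=\eta(c,j). \tag{8}$$

The residual of (8) has absolute value at most $4^\ell-1$. It vanishes only if all $\ell$ original residuals vanish, because the first nonzero one would not be divisible by 4.

Let $m_j$ be the least power of the $(j+1)$-th prime that is at least $4^\ell$. A Boolean assignment then solves the system iff (8) holds modulo $m_j$ for all $c$ and $j$. The $m_j$ are pairwise coprime, and their product $M$ has $O(\ell^2)$ bits.

*(Words.)* The *slot set* $\sigma(u)$ of an unknown $u$ is the set of slots of the equations containing it. There are at most $\ell^3$ different slot sets. We partition the unknowns into *words*, in rounds.

At the start of a round, choose an inclusion-maximal family $\sigma_0,\dots,\sigma_{d-1}$ of pairwise disjoint sets among the slot sets of the remaining unknowns. These sets are nonempty, so $d\le\ell$. Form a word by removing one unknown with each of these slot sets. Continue forming such words until one of the $d$ slot sets has no unknowns left, and then start a new round.

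Each round exhausts a slot set, so there are at most $\ell^3$ rounds. To count the words, take an unknown $u$ in the last word. It was still present at the start of every round. By maximality, every word contains an unknown whose slot set meets $\sigma(u)$. Each slot has $h\ell$ equations, and thus involves at most $5h\ell$ unknowns. The number $p$ of words therefore satisfies

$$p\le15h\ell=O(N/\ell).$$

*(Tables.)* Represent word $i$ by an unknown $v_i\in[r]$, and let $\tau(i)$ be its round. If that round uses the family $\sigma_0,\dots,\sigma_{d-1}$, then bit $f$ of $v_i$ is the value of the member of the word with slot set $\sigma_f$.

By the Chinese remainder theorem, define numbers in $[M]$ through the following congruences modulo each $m_j$:

- $Y_\tau(v)\equiv\mathrm{bit}_f(v)$ if $j$ belongs to the set $\sigma_f$ of round $\tau$, and $Y_\tau(v)\equiv0$ if $j$ belongs to no set of that round;
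- $A_{c,i}\equiv\alpha(c,j,u)$ if word $i$ contains an unknown $u$ with $j\in\sigma(u)$, and $A_{c,i}\equiv0$ otherwise;
- $B_c\equiv\eta(c,j)$.

These definitions are unambiguous, because the slot sets within a word are disjoint. Also $Y_\tau(0)=0$. Since $\alpha(c,j,u)=0$ whenever $j\notin\sigma(u)$, we have

$$\sum_iA_{c,i}Y_{\tau(i)}(v_i)\equiv\sum_u\alpha(c,j,u)\,u\pmod{m_j}.$$

So the Boolean system holds iff $\sum_iA_{c,i}Y_{\tau(i)}(v_i)\equiv B_c\pmod M$ for every $c\in[h]$. The sum lies between 0 and $pM^2$, and $B_c<M$. Hence this congruence holds iff

$$\sum_iA_{c,i}Y_{\tau(i)}(v_i)+My_c=B_c+pM^2$$

for some integer $y_c$, and any such $y_c$ satisfies $0\le y_c\le pM$. Write $y_c$ with $O(\ell)$ digits in base $r$, and treat each digit as a new unknown with the identity table.

The resulting table system is computable in polynomial time, and it is solvable iff the formula is satisfiable. It has $p+O(h\ell)=O(N/\log N)$ unknowns. It has at most $\ell^3+1$ tables, each with $r=O(\sqrt N)$ values of $O(\ell^2)$ bits. Its cost is therefore

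$$O\big(N/\log N+\sqrt N\log^5N\big)=O(N/\log N),$$

and Lemma 2 completes the proof. ∎
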